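# Support Vector Machines with Indefinite Kernels in Large Dimension: A Parisi Formula and the Exact Test Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the large dimensional performance of the classical support vector machine (SVM) with a kernel $f(\mathbf x^{\sf T}\mathbf x'/\sqrt p)$, on a two-class Gaussian mixture whose classes differ in mean and in covariance. Such kernels, the sigmoid among them, are in general indefinite, so that training is a nonconvex problem. We show that, in every optimization over bounded coefficients summing to zero, the nonlinear part of the kernel matrix acts as a rank-one signal plus an independent Gaussian matrix. We then prove a Parisi formula for the optimal value of the SVM and deduce the exact test error of all its nearly optimal solutions. Finally, we characterize when the replica symmetric prediction, familiar from convex learning problems, is exact. For the sigmoid kernel and balanced classes it fails at every value of the penalty.

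## I. Introduction

A kernel SVM [2] is trained by solving a quadratic program built from the kernel matrix of the data. The program is convex when this matrix is positive semidefinite. Indefinite kernels have nonetheless long been used in practice [3], [4], although with them the usual theory no longer applies.

Liao and Couillet [1] analyzed the least squares variant of the SVM when the dimension $p$ and the sample size $n$ are comparably large. They considered kernels that can be Taylor expanded around one point, as in [5], with a penalty of order one. They left three extensions open:

- the kernels $f(\mathbf x^{\sf T}\mathbf x'/\sqrt p)$ of Cheng and Singer [6], which admit no such expansion;
- the other scales of the penalty that these kernels may require;
- the classical SVM, whose solution is only implicit.

We treat the three together. Combined, they lead to a nonconvex program in $n$ variables with dependent random coefficients.

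The spectra of these kernel matrices are well understood [6]–[9], but a spectrum does not determine the maximum of a quadratic form over a box. Exact analyses of SVMs and related classifiers [10], [11] rely on convexity, and the recent work [12] gives bounds beyond convexity and an exact formula for convex losses. The universality theorems of [13]–[15] concern independent feature vectors, whereas each datum enters both a row and a column of a kernel matrix.

The natural tool for a nonconvex random quadratic program is the Parisi formula for the Sherrington–Kirkpatrick (SK) model [16]–[19]. It does not suffice here, because the linear part of the kernel adds a repulsive Wishart interaction. This is the "anti-Hopfield" interaction, for which there are replica predictions [20], [21].

Our main finding is that the problem can be solved exactly. Theorem 1 extends the Gaussian equivalence of kernel matrices from spectra to optimization problems. Theorem 2 gives the optimal value of the SVM, Theorem 3 its test error, and Theorem 4 the boundary of its replica symmetric phase. We know of no earlier exact analysis of a nonconvex kernel SVM.

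Theorem 1 adapts the replacement method of [13], [14] to symmetric matrices, using Chatterjee's second order Poincaré inequality [22]. Theorem 2 uses Guerra's interpolation [16], the Aizenman–Sims–Starr scheme [23] and Panchenko's ultrametricity theorem [24], [25]. The additional observation is that the cost of one repulsive Wishart direction is a *concave* functional of the overlap distribution. Its tangents give the interpolation the sign it needs.

Section II states the problem, Section III the model and main results, and Section IV discusses special cases. Section V concludes. Theorems 1–3 are proved in the appendices.

*Notations.* The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The variables $Z,Z_1,Z_2,\dots$ are independent standard Gaussians, and $Q(t)=\mathrm P(Z>t)$. We write $d_{\rm BL}$ for the bounded Lipschitz distance between laws, and "w.h.p." for "with probability tending to one".

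## II. Problem statement

Given data $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{p\times n}$ and labels $y_i\in\{-1,1\}$, define

$$\mathbf K_{ij}=\frac1{\sqrt p}f\Big(\frac{\mathbf x_i^{\sf T}\mathbf x_j}{\sqrt p}\Big)\quad(i\ne j),\qquad \mathbf K_{ii}=d .$$

The constant $d\in\mathbb R$ is arbitrary. The value $d=0$ is the convention of [6]. It is also the limit of the unmodified diagonal when $f$ is bounded. A positive $d$ is the diagonal shift often applied to indefinite kernels.

For a penalty $\gamma>0$, and with $w_i=y_i\alpha_i$, the SVM maximizes

$$D_n(\boldsymbol\alpha)=\frac1n\Big(\sum_i\alpha_i-\frac12\mathbf w^{\sf T}\mathbf K\mathbf w\Big)\quad\text{over}\quad \mathcal A=\Big\{\boldsymbol\alpha\in[0,\gamma]^n:\sum_iw_i=0\Big\}.\tag{1}$$

Equivalently, one uses the kernel $f$ without the prefactor $p^{-1/2}$, with a penalty of order $\sqrt n$ in the normalization of [1]. A new datum $\mathbf x$ is classified by comparing the decision function

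$$g(\mathbf x)=\frac1{\sqrt p}\sum_jw_jf\Big(\frac{\mathbf x^{\sf T}\mathbf x_j}{\sqrt p}\Big)$$

with a threshold, which we leave free as in [1].

We call a data-dependent $\boldsymbol\alpha\in\mathcal A$ a *near-maximizer* if $\max_{\mathcal A}D_n-D_n(\boldsymbol\alpha)\to0$ in probability.

## III. Main results

### A. Model and assumptions

The pairs $(\mathbf x_i,y_i)$ are independent, with $\mathrm P(y_i=-1)=c_1>0$, $\mathrm P(y_i=1)=c_2>0$ and

$$\mathbf x_i=y_i\boldsymbol\mu+\mathbf C_{y_i}^{1/2}\mathbf z_i,\qquad \mathbf C_y=\mathbf C+y\mathbf E,\qquad \mathbf z_i\sim\mathcal N(0,\mathbf I_p).$$

**Assumption 1 (Growth Rate).** As $n\to\infty$:

- *Data scaling:* $p/n\to c_0\in(0,\infty)$.
- *Common covariance:* $\mathbf C$ has fixed eigenvalues $\sigma_1,\dots,\sigma_L>0$, with multiplicities $p_l$ satisfying $p_l/n\to\pi_l>0$. It is normalized so that $\operatorname{tr}\mathbf C^2=p+o(\sqrt p)$.
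- *Mean scaling:* the norm of the projection of $\boldsymbol\mu$ on the $l$-th eigenspace tends to $\eta_l\ge0$.
- *Covariance scaling:* $\|\mathbf E\|\to0$, $\operatorname{tr}\mathbf{CE}=O(\sqrt p)$ and $\operatorname{tr}\mathbf E^2/\sqrt p\to\Delta\ge0$.

At these rates both the means and the covariances contribute to a nontrivial error, as in [8].

**Assumption 2 (Kernel Function).** The function $f$ is $C^2$ and not affine, and $f''$ is bounded.

Let $a_k$ be the coefficients of $f$ in the orthonormal Hermite basis, so that $a_1=\mathbb Ef'(Z)$ and $a_2=\mathbb Ef''(Z)/\sqrt2$. The kernel will matter only through

$$a=\frac{a_1}{c_0},\qquad \theta=\frac{a_2\Delta}{\sqrt2\,c_0},\qquad s=\frac1{c_0}\sum_{k\ge2}a_k^2>0 .$$

We also write $e_l=a\sigma_l$.

**Assumption 3 (Signs).** $a_1\ge0$ and $a_2\ge0$.

These are the counterparts of the signs recommended in [1, Remark 4], where the kernel should be decreasing and convex in the squared distance. They hold for $f(t)=\tanh(kt+r)$ with $k>0$ and $r\le0$.

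### B. Gaussian equivalent of the kernel matrix

Let $\mathbf W$ be symmetric and independent of the data, with zero diagonal and independent $\mathcal N(0,1/n)$ entries above it. Define

$$\mathbf K^{G}_{ij}=\frac{a\,\mathbf x_i^{\sf T}\mathbf x_j+\theta y_iy_j}{n}+\sqrt s\,\mathbf W_{ij}\quad(i\neq j),\qquad\mathbf K^G_{ii}=d .$$

**Theorem 1 (Gaussian Equivalence).** *Let Assumptions 1 and 2 hold. Let $\mathcal W$ be any nonempty subset of $\{\mathbf w\in[-\gamma,\gamma]^n:\sum_i w_i=0\}$ and $J$ any bounded function on it. Both may depend on $n$ and on the labels. Let the vector $\boldsymbol\ell$ and the symmetric matrix $\mathbf A$ be deterministic, with norms $O(1)$. Put*

$$\mathrm{Opt}(\mathbf K)=\frac1n\sup_{\mathbf w\in\mathcal W}\Big\{J(\mathbf w)+\boldsymbol\ell^{\sf T}\mathbf X\mathbf w+\frac1n\mathbf w^{\sf T}\mathbf X^{\sf T}\mathbf A\mathbf X\mathbf w-\frac12\mathbf w^{\sf T}\mathbf K\mathbf w\Big\}.$$

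*Then $\mathrm{Opt}(\mathbf K)-\mathrm{Opt}(\mathbf K^G)\to0$ in probability.*

No convexity or sign condition is needed. The theorem therefore also covers, for instance, balanced kernel clustering and constraints on the number of support vectors.

### C. Asymptotic behavior of the SVM

Write $\varrho(\boldsymbol\alpha)=\|\boldsymbol\alpha\|^2/n$. On $\mathcal A$, its limiting range is $[0,\rho_{\max}]$ with $\rho_{\max}=2\min(c_1,c_2)\gamma^2$. For $\rho$ in this range, an *order parameter* $\mathfrak p$ consists of:

- a nondecreasing step function $\zeta:[0,\rho)\to[0,\infty)$, equal to $\zeta_j$ on $[t_j,t_{j+1})$, where $0=t_0<\dots<t_k=\rho$;
- measurable functions $\vartheta_1,\dots,\vartheta_L:[0,\rho]\to[0,1]$;
- real numbers $\lambda,b,u_0,u_1,\dots,u_L$.

With $y$ a random label, set

$$\Lambda(t)=s+\sum_l\pi_le_l^2\vartheta_l(t)^2,\qquad h=1-by-\theta u_0-a\sum_lu_l(\eta_l+\sqrt{\sigma_l}Z_l).$$

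Define $\Phi$ backwards from $\Phi(\rho,x)=\phi_\lambda(x):=\max_{0\le\alpha\le\gamma}(x\alpha+\lambda\alpha^2)$ by

$$\Phi(t_j,x)=\frac1{\zeta_j}\log\mathbb E\exp\Big[\zeta_j\Phi\Big(t_{j+1},\,x+Z\Big(\int_{t_j}^{t_{j+1}}\Lambda\Big)^{1/2}\Big)\Big],\tag{2}$$

read as a plain expectation when $\zeta_j=0$. Finally, let

$$\mathcal P_\rho(\mathfrak p)=\mathbb E\Phi(0,h)-\Big(\lambda+\frac d2\Big)\rho+\frac\theta2u_0^2+\frac a2\sum_lu_l^2+\frac12\int_0^\rho\Big[\sum_l\pi_le_l(1-\vartheta_l)^2-t\zeta\Lambda\Big]dt\tag{3}$$

and $\mathcal E(\rho)=\inf_{\mathfrak p}\mathcal P_\rho(\mathfrak p)$.

**Theorem 2 (Parisi Formula).** *Under Assumptions 1–3, for all $\gamma>0$ and $d\in\mathbb R$,*

$$\max_{\mathcal A}D_n\ \longrightarrow\ \mathcal E_*:=\max_{0\le\rho\le\rho_{\max}}\mathcal E(\rho)\quad\text{in probability}.$$

The maximum is attained. The function $d\mapsto\mathcal E_*$ is convex, and $-\rho/2$ is a subgradient for each maximizer $\rho$. The maximizer is therefore unique for all but countably many $d$.

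To describe the decision function, set

$$\mathrm M(\mathfrak p)=\theta u_0+a\sum_l\eta_lu_l,\qquad \mathrm V(\mathfrak p)=a^2\sum_l\sigma_lu_l^2+\int_0^\rho\Lambda(t)\,dt .$$

**Theorem 3 (Gaussian Approximation).** *Let Assumptions 1–3 hold, and suppose that $\mathcal E$ has a unique maximizer $\rho_*$. Along every minimizing sequence of $\mathcal P_{\rho_*}$, the pair $(\mathrm M,\mathrm V)$ converges to the same limit $(\mathrm M_*,\mathrm V_*)$, and $\mathrm V_*>0$.*

*For every near-maximizer there is an offset $b_n$, depending on it and on the training set, such that for a new datum $\mathbf x$ of either class $y$,*

$$d_{\rm BL}\Big(\mathrm{Law}\big(g(\mathbf x)-b_n\mid\text{training set}\big),\ \mathcal N(y\mathrm M_*,\mathrm V_*)\Big)\to0\quad\text{in probability}.$$

**Corollary 1 (Asymptotic Error Rate).** *In the setting of Theorem 3, the test error at threshold $b_n+\xi$ converges in probability to*

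$$c_1Q\Big(\frac{\mathrm M_*+\xi}{\sqrt{\mathrm V_*}}\Big)+c_2Q\Big(\frac{\mathrm M_*-\xi}{\sqrt{\mathrm V_*}}\Big).$$

**Remark 1 (One Error Rate).** Near-maximizers of a nonconvex program need not be close to one another. By Theorem 3, they all have the same limiting ROC curve.

## IV. Special cases and further discussions

### A. The glass transition

Let $\mathcal E_{\rm RS}(\rho)$ be the infimum of (3) restricted to $\zeta=0$ and constant $\vartheta_l$. Then $\mathbb E\Phi(0,h)=\mathbb E\phi_\lambda(h+\sqrt{\rho\Lambda}Z)$, and the problem is finite dimensional. This *replica symmetric* formula is of the kind obtained for convex learning problems [10], [11]. Clearly $\mathcal E\le\mathcal E_{\rm RS}$. Equality is decided by a condition of de Almeida–Thouless type [26].

**Theorem 4 (Phase Boundary).** *Let Assumptions 1–3 hold and $0<\rho<\rho_{\max}$. The infimum defining $\mathcal E_{\rm RS}(\rho)$ is attained. For any minimizer, $\mathcal E(\rho)=\mathcal E_{\rm RS}(\rho)$ if and only if*

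$$\lambda<0\quad\text{and}\quad\Lambda\cdot\mathrm P\big(0<h+\sqrt{\rho\Lambda}\,Z<-2\lambda\gamma\big)\le4\lambda^2 .\tag{4}$$

The probability in (4) is the predicted fraction of coefficients with $0<\alpha_i<\gamma$.

The proof uses the stochastic control form of (2) [27]. With $B$ a Brownian motion and $v$ ranging over adapted processes with values in $[0,\gamma]$,

$$\Phi(0,x)=\sup_v\mathbb E\Big[\phi_\lambda\Big(x+\int_0^\rho\zeta\Lambda v\,dt+\int_0^\rho\sqrt\Lambda\,dB\Big)-\frac12\int_0^\rho\zeta\Lambda v^2dt\Big].\tag{5}$$

This holds for any convex terminal function with slopes in $[0,\gamma]$. Testing it with a martingale is in the spirit of [28].

*Proof.* The point $(\rho,0)$ is interior to the set of values of $(\mathbb E\alpha^2,\mathbb Ey\alpha)$ over random $\alpha\in[0,\gamma]$. Hence the first two terms of the replica symmetric functional are at least $c(|\lambda|+|b|)-O(1+|\mathrm M(\mathfrak p)|)$, with $c>0$ locally uniform in $\rho$. The quadratic terms control those $u_l$ on which the functional depends, and we set the others to zero. So minimizers exist and are locally bounded in $\rho$.

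Fix a minimizer, marked by a star. Put $\alpha^*=\phi'_{\lambda^*}(h^*+\sqrt{\Lambda^*}B_\rho)$, and let $\alpha_t$ be its conditional expectation given $y$, the $Z_l$, and $B$ up to time $t$. Stationarity in $\lambda$ and $b$ gives $\mathbb E\alpha^{*2}=\rho$ and $\mathbb Ey\alpha^*=0$. For constant $\vartheta$, let

$$\mathcal L(u,\vartheta)=\mathbb E[\alpha^*h]+\sqrt\Lambda\,\mathbb E[\alpha^*B_\rho]-\frac{d\rho}2+\frac\theta2u_0^2+\frac a2\sum_lu_l^2+\frac\rho2\sum_l\pi_le_l(1-\vartheta_l)^2 .$$

This function is convex, since $\mathbb E[\alpha^*B_\rho]\ge0$. It lies below the replica symmetric functional, which is differentiable, and touches it at the minimizer. It therefore satisfies the same first order conditions there, so $\min\mathcal L=\mathcal E_{\rm RS}(\rho)$.

For an arbitrary $\mathfrak p$, take $v_t=\alpha_t$ in (5) and use $\phi_\lambda(x)\ge\alpha^*x+\lambda\alpha^{*2}$. This gives

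$$\mathcal P_\rho(\mathfrak p)\ge\frac1\rho\int_0^\rho\mathcal L(u,\vartheta(t))\,dt+\frac12\int_0^\rho\zeta\Lambda\,(\mathbb E\alpha_t^2-t)\,dt .\tag{6}$$

If $\lambda^*<0$, Itô's formula shows that $\frac d{dt}\mathbb E\alpha_t^2$ increases to $\Lambda^*\mathbb E[(\phi''_{\lambda^*})^2]$ as $t\uparrow\rho$. Condition (4) says that this limit is at most $1$. In that case $\mathbb E\alpha_t^2\ge t$ on $[0,\rho]$, and (6) gives $\mathcal E(\rho)=\mathcal E_{\rm RS}(\rho)$.

If (4) fails, then $\mathbb E\alpha_t^2<t$ on some interval $[t',\rho)$. For $\lambda^*<0$ this follows from the same derivative. For $\lambda^*\ge0$ we have $\alpha^*\in\{0,\gamma\}$, and $\rho-\mathbb E\alpha_t^2=\mathbb E[\alpha_t(\gamma-\alpha_t)]$ is of exact order $\sqrt{\rho-t}$. Now take $\zeta=\varepsilon1_{[t',\rho)}$ and keep the other starred parameters. The derivative of (3) at $\varepsilon=0$ is $\frac{\Lambda^*}2\int_{t'}^\rho(\mathbb E\alpha_t^2-t)\,dt<0$. ∎

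### B. The sigmoid kernel

**Corollary 2 (No Replica Symmetric Phase).** *Let Assumptions 1–3 hold, with $c_1=c_2$ and $d\le0$. Then $\mathcal E_*<\sup_\rho\mathcal E_{\rm RS}(\rho)$ for every $\gamma>0$.*

This applies to the sigmoid kernel with its diagonal left unchanged, since then $d=0$.

*Proof.* We first check that every maximizer $\rho_*$ of $\mathcal E$ lies in $(0,\gamma^2)$. By Appendix B, $\mathcal E(\rho)$ is the limiting optimum for $\mathbf K^G$ on the shell $\varrho\approx\rho$, and $\mathcal E_*>0=\mathcal E(0)$.

The shell $\rho=\gamma^2$ reduces to the point $\gamma\mathbf 1_n$. There, the gradient of the unnormalized objective is a vector of bounded mean square plus an independent Gaussian vector of covariance $s\gamma^2(\mathbf I_n+\mathbf 1_n\mathbf 1_n^{\sf T}/n)$; see (8). So w.h.p. a positive fraction of its entries in each class is below $-1$. Slightly lowering equally many of these coordinates in each class gains a positive constant. Hence $\mathcal E(\gamma^2)<\mathcal E_*$.

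Suppose now that $\mathcal E_*=\sup\mathcal E_{\rm RS}$. Then $\rho_*$ maximizes $\mathcal E_{\rm RS}$, and $\mathcal E(\rho_*)=\mathcal E_{\rm RS}(\rho_*)$. Let $\mathfrak p_\delta$ be a replica symmetric minimizer at $\rho_*+\delta$. By Jensen's inequality,

$$0\ge\mathcal P_{\rho_*+\delta}(\mathfrak p_\delta)-\mathcal P_{\rho_*}(\mathfrak p_\delta)\ge-(\lambda_\delta+d/2)\,\delta ,$$

so $\lambda_\delta\ge0$. A limit point as $\delta\downarrow0$ is a minimizer at $\rho_*$ with $\lambda\ge0$. This contradicts Theorem 4. ∎

### C. The choice of the kernel function

It was suggested in [1] that these kernels might improve performance. Formula (13) below holds for all bounded coefficients summing to zero, however they were trained. Replacing $f$ by its Hermite truncation of degree two preserves the class separation in that formula and cannot increase the variance. At equal coefficients, the higher Hermite components therefore contribute only noise.

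When $a_1=0$, which is the counterpart of the case $f'(\tau)=0$ in [1], the functions $\vartheta_l$ disappear. Then (3) is the SK functional with spins in $[0,\gamma]$.

## V. Concluding remarks

In large dimension, an SVM with an indefinite kernel is a mean field spin glass, and its order parameter determines the test error as well as the optimal value.

Two limitations remain. First, Theorem 2 requires $a_1\ge0$. For $a_1<0$, Theorem 1 still applies, but the Wishart interaction is attractive and the concavity argument is lost. Second, the results concern global near-maximizers. Whether practical solvers reach them in the glassy phase is open.

## Appendix A. Proof of Theorem 1

We condition on the labels, and all estimates are uniform in them. For a datum $\mathbf x$ of class $y$, put

$$\psi(\mathbf x)=\frac{a_0}{2\sqrt p}+\frac{a_2(\mathbf x^{\sf T}\mathbf C\mathbf x-p)}{\sqrt2\,p^{3/2}},$$

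$$N(\mathbf x,\mathbf x_j)=\frac1{\sqrt p}f\Big(\frac{\mathbf x^{\sf T}\mathbf x_j}{\sqrt p}\Big)-\psi(\mathbf x)-\psi(\mathbf x_j)-\frac{a\,\mathbf x^{\sf T}\mathbf x_j+\theta yy_j}n .$$

**Lemma 1 (Uniform Central Limit Theorem).** *There are events $\mathcal G\subset\mathcal G'$ on the training set, with $\mathrm P(\mathcal G)\to1$ and $\mathrm P(\mathcal G')=1-O(n^{-10})$, with the following property. Let $\mathbf x$ be a new datum of class $y$, and let $G=\boldsymbol\ell^{\sf T}\mathbf x+\sum_jw_jN(\mathbf x,\mathbf x_j)$. Given the training set, and uniformly over $\|\boldsymbol\ell\|$ and $\|\mathbf w\|_\infty$ below any fixed bound:*

1. *on $\mathcal G'$, $\mathbb Ee^{t|G|}=O(1)$ for each fixed $t$;*
2. *on $\mathcal G$, the law of $G$ is within $o(1)$, in $d_{\rm BL}$, of $\mathcal N(y\boldsymbol\ell^{\sf T}\boldsymbol\mu,\ \boldsymbol\ell^{\sf T}\mathbf C\boldsymbol\ell+s\|\mathbf w\|^2/n)$.*

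*Proof.* Let $\mathcal G'$ be the event that $\|\mathbf X\|/\sqrt n$ is below a large constant and that, for all $j\ne k$ and both values of $y$,

$$|\boldsymbol\mu^{\sf T}\mathbf x_j|\le\log n,\qquad|\mathbf x_j^{\sf T}\mathbf C\mathbf x_j-p|+|\mathbf x_j^{\sf T}\mathbf C_y\mathbf x_k|\le\sqrt n\log n,$$

$$|\mathbf x_j^{\sf T}\mathbf E\mathbf x_j-\operatorname{tr}\mathbf{CE}-y_j\operatorname{tr}\mathbf E^2|\le n^{1/3}.$$

Its probability is as stated, by Gaussian concentration and the Hanson–Wright inequality. Write $\mathbf x=y\boldsymbol\mu+\mathbf C_y^{1/2}\mathbf z$ and $\boldsymbol\omega_j=\mathbf C_y^{1/2}\mathbf x_j/\sqrt p$.

*Mean.* The variable $\mathbf x^{\sf T}\mathbf x_j/\sqrt p$ is Gaussian, with mean $m=y\boldsymbol\mu^{\sf T}\mathbf x_j/\sqrt p$ and variance $v=\|\boldsymbol\omega_j\|^2$. On $\mathcal G'$, both $m$ and $v-1$ are $O(n^{-1/2}\log n)$. Therefore

$$\mathbb Ef(m+\sqrt vZ)=a_0+a_1m+\frac{a_2}{\sqrt2}(v-1)+O(n^{-1}\log^2n).$$

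Inserting the estimate of $\mathbf x_j^{\sf T}\mathbf E\mathbf x_j$ gives

$$\mathbb EN(\mathbf x,\mathbf x_j)=\Big(\frac{a_1}p-\frac an\Big)y\boldsymbol\mu^{\sf T}\mathbf x_j+o(1/n).$$

Summing over $j$, we get $\mathbb EG=y\boldsymbol\ell^{\sf T}\boldsymbol\mu+o(1)$.

*Variance.* Expand $f(\mathbf x^{\sf T}\mathbf x_j/\sqrt p)$ in Hermite polynomials of $\boldsymbol\omega_j^{\sf T}\mathbf z/\|\boldsymbol\omega_j\|$. Its coefficients satisfy $\max_j\sum_k(a_{kj}-a_k)^2\to0$. Different degrees are orthogonal, so we treat them separately.

The matrix $[\boldsymbol\omega_1,\dots,\boldsymbol\omega_n]$ has bounded norm. Hence the part of $G$ of degree one has coefficient vector $\mathbf C_y^{1/2}\boldsymbol\ell+o(1)$.

Let $\mathbf r$ be the Gram matrix of the normalized $\boldsymbol\omega_j$. A degree $k\ge3$ contributes $p^{-1}\sum_{i,j}w_iw_ja_{ki}a_{kj}r_{ij}^k$. Since

$$\sum_{j\ne i}|r_{ij}|^k\le\|\mathbf r\|^2\max_{j\neq i}|r_{ij}|=o(1),$$

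these degrees contribute $p^{-1}\|\mathbf w\|^2\sum_{k\ge3}a_k^2+o(1)$ in total.

Degree two contributes the squared Frobenius norm of

$$\frac1{\sqrt p}\sum_jw_j\Big(a_{2j}\frac{\boldsymbol\omega_j\boldsymbol\omega_j^{\sf T}}{\|\boldsymbol\omega_j\|^2}-\frac{a_2}p\mathbf C_y^{1/2}\mathbf C\mathbf C_y^{1/2}\Big).$$

The terms containing $\boldsymbol\mu$ have Frobenius norm $O(n^{-1/2})$. For the others, use $\|\mathbf E\|\to0$ and $\|\mathbf U\operatorname{diag}(\mathbf w)\mathbf U'^{\sf T}\|_F\le\|\mathbf U\|\|\mathbf U'\|\|\mathbf w\|$. Up to $o(1)$, the matrix is then

$$\frac{a_2}{\sqrt p}\sum_jw_j\mathbf Y_j,\qquad \mathbf Y_j=\frac1p\mathbf C(\mathbf z_j\mathbf z_j^{\sf T}-\mathbf I_p)\mathbf C .$$

By [5, Theorem 2.1], the matrix with entries $(\mathbf z_i^{\sf T}\mathbf C^2\mathbf z_j/p)^2$ differs from $\mathbf I_n+p^{-2}(\operatorname{tr}\mathbf C^4)\mathbf 1_n\mathbf 1_n^{\sf T}$ by $o(1)$ in operator norm, w.h.p. Also $\max_j|\mathbf z_j^{\sf T}\mathbf C^4\mathbf z_j-\operatorname{tr}\mathbf C^4|=o(p)$ w.h.p. These two events, with $\mathcal G'$, define $\mathcal G$. On $\mathcal G$ the Gram matrix of the $\mathbf Y_j$ is $\mathbf I_n+o(1)$, so degree two contributes $a_2^2\|\mathbf w\|^2/p+o(1)$. The total variance is as stated.

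*Normality.* On $\mathcal G'$, the boundedness of $f''$ gives

$$\|\nabla_{\mathbf z}G\|=O(1+\|\mathbf z\|/\sqrt n),\qquad\|\nabla^2_{\mathbf z}G\|=O(n^{-1/2}).$$

Item 1 follows from the Maurey–Pisier inequality $\mathbb Ee^{t(G-\mathbb EG)}\le\mathbb Ee^{\pi^2t^2\|\nabla G\|^2/8}$. By [22, Theorem 2.2], the total variation distance from $G$ to the Gaussian with the same mean and variance is at most

$$2\sqrt5\,(\mathbb E\|\nabla G\|^4)^{1/4}(\mathbb E\|\nabla^2G\|^4)^{1/4}/\operatorname{Var}G .$$

This proves item 2 when $\operatorname{Var}G\ge n^{-1/4}$. Otherwise both laws are close to the same point mass. ∎

We now prove the theorem. Let $\mathbf N$ have entries $N(\mathbf x_i,\mathbf x_j)$ and zero diagonal. Since $\sum_iw_i=0$, the terms $\psi$ contribute $o(n)$ to the objective, uniformly and w.h.p. Replacing each $\mathbf x_i^{\sf T}\mathbf A\mathbf x_i$ by $\operatorname{tr}\mathbf{AC}$ also costs $o(n)$. After absorbing $a,\theta,d$ into $\mathbf A$ and $J$, it remains to replace $\mathbf N$ by $\sqrt s\,\mathbf W$ in

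$$J(\mathbf w)+\boldsymbol\ell^{\sf T}\mathbf X\mathbf w+\frac1n\sum_{i\ne j}w_iw_j\mathbf x_i^{\sf T}\mathbf A\mathbf x_j\pm\frac12\mathbf w^{\sf T}\mathbf N\mathbf w .\tag{7}$$

We do so for either sign, without using the constraint $\sum_iw_i=0$ again.

*Finite sets.* Suppose $\log|\mathcal W|=O(n)$, and fix $\beta>0$. Let the $i$-th hybrid take its $(j,k)$ entry from $\mathbf N$ if $\max(j,k)\le i$, and from $\sqrt s\,\mathbf W$ otherwise. Let $F_i=(\beta n)^{-1}\log\sum_{\mathbf w}e^{\beta\cdot\text{objective}}$ for this hybrid.

In hybrids $i$ and $i-1$, delete every term containing $\mathbf x_i$ or an entry $(i,j)$ with $j<i$. The same objective remains in both, and it is independent of $\mathbf x_i$ and of $(\mathbf W_{ij})_{j<i}$. Let $F^\circ$ be its free energy and $\langle\cdot\rangle$ its Gibbs average. The terms deleted from hybrid $i$ are

$$G(\mathbf w)=w_i\Big[\Big(\boldsymbol\ell+\frac2n\mathbf A\sum_{j\ne i}w_j\mathbf x_j\Big)^{\sf T}\mathbf x_i\pm\sum_{j<i}w_jN(\mathbf x_i,\mathbf x_j)\Big].$$

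Those deleted from hybrid $i-1$ form the analogous process $G'(\mathbf w)$, with $\sqrt s\,\mathbf W_{ij}$ in place of $N(\mathbf x_i,\mathbf x_j)$.

Apply Lemma 1 to the other $n-1$ data. It covers linear combinations of finitely many $G(\mathbf w)$. So, on $\mathcal G$, the finite dimensional laws of $G$ and $G'$ agree up to $o(1)$, uniformly in the configurations. It follows that

$$\mathbb E\log\langle e^{\beta G}\rangle-\mathbb E\log\langle e^{\beta G'}\rangle=o(1)\quad\text{on }\mathcal G,$$

where the expectations are conditional on the remaining variables. To see this, clip both processes at a large level, which has a uniformly small effect by item 1. Then approximate the logarithm by a polynomial on the resulting compact interval. Each power is an average of a bounded continuous function of finitely many values of the process.

On $\mathcal G'$, both logarithms have bounded second moments. Their unconditional $L^4$ norms are $O(n)$, so the complement of $\mathcal G'$ is negligible. Let $\chi$ have two bounded derivatives. A Taylor expansion at $F^\circ$ gives

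$$\mathbb E\chi(F_i)-\mathbb E\chi(F_{i-1})=o(1/n),$$

uniformly in $i$ and over translates of $\chi$.

Now sum over $i$. The Gaussian Poincaré inequality gives $\operatorname{Var}F_0=O(1/n)$, so $F_n-F_0\to0$ in probability. Letting $\beta\to\infty$ proves the claim for the maxima.

*General sets.* The finite case with $\mathcal W=\{\pm1\}^n$ shows that $|\mathbf w^{\sf T}\mathbf N\mathbf w|=O(n)$ w.h.p. on the vertices of the cube. By multilinearity and polarization,

$$|\mathbf w^{\sf T}\mathbf N\mathbf w'|=O(n)\|\mathbf w\|_\infty\|\mathbf w'\|_\infty\quad\text{for all }\mathbf w,\mathbf w'.$$

Divide the cube into cells of side $\delta$. In each cell that meets $\mathcal W$, keep one point of $\mathcal W$ that nearly maximizes $J$. This changes both normalized optima by $O(\delta)$. Letting $\delta\to0$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

### 1. Reduction

By Theorem 1, we may work with the objective $D^G$ obtained by putting $\mathbf K^G$ in (1). Since $\|\mathbf E\|\to0$, replacing $\mathbf C_y$ by $\mathbf C$ changes it uniformly by $o(1)$.

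Choose an eigenbasis of $\mathbf C$ that contains the directions of the $L$ projections of $\boldsymbol\mu$. Absorb the signs $y_i$ into the Gaussian variables. Then, in law and up to a uniform $o(1)$,

$$D^G=\frac Hn+\Theta(\mathbf m),\qquad H(\boldsymbol\alpha)=\sqrt{\frac s{2n}}\sum_{i,j}g_{ij}\alpha_i\alpha_j-\frac12\sum_le_l\sum_{k\in I_l}S_k(\boldsymbol\alpha)^2 .\tag{8}$$

Here $|I_l|=p_l-1$, and each *pattern* is $S_k(\boldsymbol\alpha)=n^{-1/2}\sum_iz_{ki}\alpha_i$. The vector $\mathbf m=(\varrho,m_y,m_0,\dots,m_L)$ has entries $\varrho=\varrho(\boldsymbol\alpha)$ and

$$m_y=\frac1n\sum_iy_i\alpha_i,\qquad m_0=\frac1n\sum_i\alpha_i,\qquad m_l=\frac1n\sum_i(\eta_l+\sqrt{\sigma_l}Z_{il})\alpha_i .$$

The $g_{ij}$, $z_{ki}$ and $Z_{il}$ are independent standard Gaussians. With $\bar e=\sum_l\pi_le_l$,

$$\Theta(\mathbf m)=m_0-\frac\theta2m_0^2-\frac a2\sum_lm_l^2+\frac{\bar e-d}2\varrho .$$

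If $a=0$, we discard the patterns. W.h.p., $D^G$ is $O(1)$-Lipschitz on the cube for the norm $\|\cdot\|/\sqrt n$.

We use partition functions at an inverse temperature $\beta$. Multiplying the Hamiltonian by $\beta$ replaces $(s,e_l,\Theta,h,\lambda,\zeta)$ by $(\beta^2s,\beta e_l,\beta\Theta,\beta h,\beta\lambda,\zeta/\beta)$ and multiplies the functional by $\beta$. Computations at fixed temperature are therefore written with $\beta=1$.

Adding a pattern changes the log-partition function by a quantity in $[-e_l\langle S^2\rangle/2,0]$, which is bounded in $L^2$. So, at a cost $o(n)$, we may take the $|I_l|$ to be independent Poisson variables with means $n\pi_l$.

### 2. Tools

Let $R_{jk}=\boldsymbol\alpha^j\cdot\boldsymbol\alpha^k/n\ge0$ be the overlaps of independent samples from a Gibbs measure. The Ghirlanda–Guerra (GG) identities state that, for bounded $F$ of the first $m$ samples' overlaps and all $j\ge1$,

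$$\mathbb E\langle FR_{1,m+1}^j\rangle=\frac1m\mathbb E\langle F\rangle\,\mathbb E\langle R_{12}^j\rangle+\frac1m\sum_{i=2}^m\mathbb E\langle FR_{1i}^j\rangle .$$

We use two standard facts.

**(F1) Ruelle cascades** [25, Ch. 2], [29]. A step function $\zeta$ with $0<\zeta_0<\dots<\zeta_{k-1}<1$ defines random weights $v_\tau$ on the leaves of a tree of depth $k$. Put $q(\tau,\tau')=t_j$ if the last common ancestor of the two leaves has depth $j$. For two sampled leaves, $q$ has distribution function $\zeta$ on $[0,\rho)$.

Let $Y(\tau)$ have independent centered Gaussian coordinates, each with a covariance $\kappa(q)$, where $\kappa$ is nondecreasing and $\kappa(0)=0$. Then:

- $\mathbb E\log\sum_\tau v_\tau e^{F(Y(\tau))}$ is given by recursion (2), with terminal function $F$ and variances $\kappa(t_{j+1})-\kappa(t_j)$. It is thus additive over independent coordinates.
- The logarithm differs from its mean by $O(1)$ in $L^1$, uniformly in $F$.
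- Tilting the weights by $e^{F(Y(\tau))}$ preserves the law of $q$. Given $q=t$, the fields of two sampled leaves are endpoints of paths that coincide up to time $t$ and then evolve independently. Their Gaussian steps are tilted by $e^{\zeta_j\Phi(t_{j+1},\cdot)}$.

**(F2) Ultrametricity** [24], [25, Ch. 2]. The law of an overlap array with constant diagonal that satisfies the GG identities is determined by the law of $R_{12}$, and depends weakly continuously on it. Cascades satisfy these identities, so every such array is a limit of cascade arrays.

To enforce the identities, we add to the Hamiltonian the usual perturbation

$$n^{3/8}\sum_{j\ge1}2^{-j}\mathsf x_jg_j(\boldsymbol\alpha)+n^{3/4}\,\mathsf x'\cdot\mathbf m(\boldsymbol\alpha).$$

The $g_j$ are independent centered Gaussian fields with covariances $(R/\gamma^2)^j$. All parameters $\mathsf x$ are independent and uniform on $[1,2]$. The perturbation changes the expected log-partition function by $o(n)$.

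**Lemma 2.** *In the models below, on average over $\mathsf x$, both $\mathbb E\langle\|\mathbf m-\mathbb E\langle\mathbf m\rangle\|\rangle$ and the error in each GG identity tend to zero.*

*Proof.* We follow [25, §3.2]. The log-partition function fluctuates by $O(\sqrt n)$ in $L^1$. This follows from (F1) for a cascade, and from the Gaussian and Poisson Poincaré inequalities and the Efron–Stein inequality for the other variables.

Each parameter multiplies a term $n^{3/4}U$, with $\mathbb E\langle U\rangle$ bounded. Convexity in this parameter gives

$$\int_1^2\mathbb E\langle(U-\langle U\rangle)^2\rangle=O(n^{-3/4}),\qquad\int_1^2\mathbb E|\langle U\rangle-\mathbb E\langle U\rangle|=O(n^{-1/8}).$$

Thus $\mathbf m$ concentrates, and in particular so does $R_{11}$. For $U$ proportional to $g_j$, integrate $\mathbb E\langle FU(\boldsymbol\alpha^1)\rangle-\mathbb E\langle F\rangle\mathbb E\langle U\rangle$ by parts. The terms in $R_{11}$ cancel in the limit, and what remains is the GG identity. ∎

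**Lemma 3.** *Suppose that the overlap arrays of a sequence of Gibbs measures converge to an array with diagonal $\rho$ that satisfies the GG identities. Let $\zeta$ be the limiting distribution function of $R_{12}$, and let $\chi(t)=\int_t^\rho\zeta$.*

*(i) Let $Y_1,\dots,Y_J$ be conditionally independent centered Gaussian fields with bounded variances. Suppose their covariances, including the diagonal ones, are $\kappa_j(R)+o(1)$ in Gibbs probability, where $\kappa_j$ is continuous and nondecreasing and $\kappa_j(0)=0$. Let each $F_j$ be Lipschitz, or of the form $-ex^2/2$ with $e>0$. Then $\mathbb E\log\langle\exp\sum_jF_j(Y_j)\rangle$ converges to the limit of the corresponding cascade values along step approximations of $\zeta$. In particular, for a fresh pattern $S$,*

$$\mathbb E\log\langle \exp(-eS^2/2)\rangle\to-\frac12\int_0^\rho\frac{e\,dt}{1+e\chi(t)} .\tag{9}$$

*(ii) Tilt the measure by two fresh patterns $S,S'$ of strength $e$, and put $\kappa(r)=\int_0^{r\wedge\rho}(1+e\chi)^{-2}$. Under the tilted measure,*

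$$\mathbb E\big\langle\big(S(\boldsymbol\alpha^1)S(\boldsymbol\alpha^2)-\kappa(R_{12})\big)\big(S'(\boldsymbol\alpha^1)S'(\boldsymbol\alpha^2)-\kappa(R_{12})\big)\big\rangle\to0 .$$

*The same holds with $\boldsymbol\alpha^2$ replaced by $\boldsymbol\alpha^1$.*

*Proof.* Clip the fields at a large level. This has a uniformly small effect, for two reasons. First, Jensen's inequality bounds the logarithms of the normalizing constants in $L^2$. Second, tilting by a decreasing function of $S^2+S'^2$ can only decrease the moments of $S^2+S'^2$.

Next, approximate $\log x$ and $x^{-2}$ by polynomials. Each quantity becomes the expectation of a bounded continuous function of finitely many covariances and overlaps. By (F2), it is enough to compute on cascades.

For the terminal function $-ex^2/2$ and covariance $q$, Gaussian integration in (2) gives

$$\Phi(t,x)=-\frac{A(t)}2x^2-\frac12\int_t^\rho A,\qquad A=\frac e{1+e\chi}.$$

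This proves (9).

The tilted paths in (F1) solve $dX=-\zeta AX\,dt+dB$. Since $A'=\zeta A^2$, we have $A(t)X_t=\int_0^tA\,dB$. Two paths that separate at time $t$ therefore satisfy $\mathbb EX^1_\rho X^2_\rho=\kappa(t)$. Given $q$, the paths of $S$ are independent of those of $S'$, because the tilt factorizes. This proves (ii). ∎

### 3. Upper bound

Let $T_l(\boldsymbol\alpha)=n^{-1}\sum_{k\in I_l}S_k(\boldsymbol\alpha)^2$. The parameter $\varepsilon$ below is needed only in Appendix C.

**Proposition 1.** *Fix $\rho\in(0,\rho_{\max}]$, an order parameter $\mathfrak p$, a tolerance $\delta>0$, and $\varepsilon$ with $2|\varepsilon|\max_le_l<1$. There is $\delta'>0$ such that, w.h.p., every $\boldsymbol\alpha\in\mathcal A$ with $|\varrho(\boldsymbol\alpha)-\rho|\le\delta'$ satisfies*

$$D^G+\frac\theta2(m_0-u_0)^2+\frac a2\sum_l(m_l-u_l)^2+\varepsilon\sum_le_l^2T_l\le\mathcal P_\rho(\mathfrak p)+\varepsilon\sum_l\frac{\pi_le_l^2\int_0^\rho\vartheta_l^2}{1-2\varepsilon e_l}+\delta .$$

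*Proof.* Let $H_\varepsilon$ be $H$ with strengths $e'_l=e_l(1-2\varepsilon e_l)$. Let $h_i$ be $h$ evaluated at $(y_i,Z_{i1},\dots,Z_{iL})$. On $\mathcal A$, the left side equals

$$\frac1n\Big(H_\varepsilon+\sum_ih_i\alpha_i\Big)+\frac\theta2u_0^2+\frac a2\sum_lu_l^2+\frac{\bar e-d}2\varrho .\tag{10}$$

By a diagonal argument, it suffices to treat shells of the cube whose widths tend to zero at an arbitrary rate. Take a fine net of the shell, of cardinality $e^{O(n)}$, with the uniform probability measure. The first term of (10) is bounded by the free energy of this measure, up to errors that vanish when $\beta\to\infty$ and then the mesh tends to zero. The free energy concentrates, so we bound its mean.

Take $\beta>\max\zeta$ and rescale to $\beta=1$. By continuity, we may assume that $\zeta$ defines a cascade. Let

$$\Xi(x)=\int_0^\rho\Lambda(t)(x-t)_+dt ,$$

which is convex. Let the $Y_i(\tau)$ be independent cascade fields with covariance $\Xi'(q)$. For $r\in[0,1]$, consider the Hamiltonian on pairs $(\boldsymbol\alpha,\tau)$ consisting of:

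- the SK term of (8), multiplied by $\sqrt r$;
- for each $l$, a Poisson number of patterns of strength $e'_l$, with mean $rn\pi_l$;
- the field term $\sum_i(h_i+\sqrt{1-r}\,Y_i(\tau))\alpha_i$;
- the perturbation.

Let $F(r)$ be its expected log-partition function divided by $n$. Since $x\alpha\le\phi_\lambda(x)-\lambda\alpha^2$, fact (F1) gives

$$F(0)\le\mathbb E\Phi(0,h)-\lambda\rho+o(1).$$

Differentiating in $r$,

$$F'(r)=\frac s4\big(\rho^2-\mathbb E\langle R_{12}^2\rangle\big)+\sum_l\pi_l\,\mathbb E\log\langle \exp(-e'_lS^2/2)\rangle-\frac12\Big(\rho\,\Xi'(\rho)-\mathbb E\langle R_{12}\Xi'(q_{12})\rangle\Big)+o(1).$$

Put $\chi_r(t)=\mathbb E\langle(\rho-\max(t,R_{12}))_+\rangle$. The first term is $\frac s2\int_0^\rho\chi_r+o(1)$. By Lemma 2 and a subsequence argument, (9) holds with $\chi_r$ in place of $\chi$, up to an error that vanishes on average over $\mathsf x$.

The integrand of (9) is concave in $\chi$, and we bound it by a tangent. For every real $A$,

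$$-\frac1{1/e'_l+\chi_r}\le-2A+A^2\Big(\frac1{e'_l}+\chi_r\Big).$$

Choose $A=e_l\vartheta_l(t)$. The terms containing $\chi_r$ then add up to

$$\frac12\int_0^\rho\Lambda\chi_r=\frac12\big(\Xi(\rho)-\mathbb E\langle\Xi(R_{12})\rangle\big)+o(1).$$

By convexity, $R\,\Xi'(q)-\Xi(R)\le q\,\Xi'(q)-\Xi(q)=\int_0^qt\Lambda\,dt$. By (F1), $q_{12}$ has distribution function $\zeta$. Consequently,

$$F'(r)\le\frac12\sum_l\pi_le_l\int_0^\rho\Big(\frac{\vartheta_l^2}{1-2\varepsilon e_l}-2\vartheta_l\Big)dt-\frac12\int_0^\rho t\zeta\Lambda\,dt+o(1).$$

The errors are bounded, so we may integrate over $r$ and $\mathsf x$. Adding the remaining terms of (10) gives the stated bound. ∎

In particular, $\mathcal E(\rho)$ is finite.

### 4. Lower bound

**Proposition 2.** *For $\rho\in(0,\rho_{\max}]$ and $\delta>0$, there is w.h.p. some $\boldsymbol\alpha\in\mathcal A$ with $|\varrho(\boldsymbol\alpha)-\rho|\le\delta$ and $D^G(\boldsymbol\alpha)\ge\mathcal E(\rho)-\delta$.*

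*Proof.* Take $\beta$ large and $\Gamma=\beta^4$. Define the concave quadratic function

$$\Psi(\mathbf m)=\Theta(\mathbf m)-\Gamma m_y^2-\Gamma(\varrho-\rho)^2 .$$

Let $\mathcal Z_n$ be the partition function of $\beta(H+n\Psi)$ plus the perturbation, for the uniform probability on $[0,\gamma]^n$. In Steps 1–3 we rescale to $\beta=1$. With expectations that include $\mathsf x$,

$$\liminf_n\frac1n\mathbb E\log\mathcal Z_n\ge\liminf_n\big(\mathbb E\log\mathcal Z_{n+1}-\mathbb E\log\mathcal Z_n\big).$$

*Step 1: the increment.* Let $\mathcal Z'$ and $\langle\cdot\rangle$ refer to the system of size $n$ in which the two parts of $H$ are normalized by $n+1$ instead of $n$. From now on, $S_k$ and $T_l$ refer to this system. Then

$$\mathbb E\log\frac{\mathcal Z_n}{\mathcal Z'}=\mathbb E\log\Big\langle\exp\Big(Y^\circ-\frac12\sum_le_lT_l\Big)\Big\rangle ,$$

where $Y^\circ$ is an independent Gaussian field with covariance $sR^2/2+o(1)$.

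The system of size $n+1$ has one new coordinate $\alpha$. For each $l$, it also has a Poisson number of new patterns, with mean $\pi_l$. Write $\mathbf m^{\rm new}(\alpha)$ for the summand that the new coordinate contributes to the averages $\mathbf m$. Expanding the squares and $\Psi$ gives

$$\mathbb E\log\frac{\mathcal Z_{n+1}}{\mathcal Z'}=\mathbb E\log\Big\langle\int_0^\gamma\frac{d\alpha}\gamma\exp\Big(\alpha Y-\frac{\bar e}2\alpha^2+\Psi(\mathbf m)+\nabla\Psi(\mathbf m)\cdot(\mathbf m^{\rm new}(\alpha)-\mathbf m)-\frac12\sum_{\rm new}e_lS^2\Big)\Big\rangle+o(1).$$

Here $Y$ is conditionally Gaussian, with covariance

$$\frac n{n+1}\Big(sR_{12}+\frac1n\sum_le_l^2\sum_{k\in I_l}S_k(\boldsymbol\alpha^1)S_k(\boldsymbol\alpha^2)\Big).$$

Changing the size in the perturbation costs $o(1)$, because its covariance and its non-Gaussian part both change by $O(n^{-1/4})$. Outside an event of exponentially small probability, $\mathbf m$, the $T_l$ and the variance of $Y$ are uniformly bounded on the cube.

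By Jensen's inequality, the increment is bounded below uniformly in $\mathsf x$. By Lemma 2, we can therefore choose a subsequence and parameters $\mathsf x_n$ such that:

- the increment converges to at most the lower limit of its average;
- $\mathbf m$ concentrates at a point $\mathbf m^*$, with first entry $\rho^*$;
- the overlap array converges to an array satisfying the GG identities.

Let $\zeta$ and $\chi$ be as in Lemma 3, on $[0,\rho^*]$, and put $\vartheta_l=1/(1+e_l\chi)$.

*Step 2: the covariance of $Y$.* We claim that

$$\frac1n\sum_{k\in I_l}S_k(\boldsymbol\alpha^1)S_k(\boldsymbol\alpha^2)-\pi_l\int_0^{R_{12}\wedge\rho^*}\vartheta_l^2\to0\quad\text{in }L^2(\mathbb E\langle\cdot\rangle),\tag{11}$$

and likewise with $\boldsymbol\alpha^2=\boldsymbol\alpha^1$. To see this, center each summand by the integral and expand the square. The diagonal terms contribute $O(1/n)$. By the Mecke formula for Poisson processes, the other terms add up to $\pi_l^2$ times the quantity in Lemma 3(ii). This proves (11).

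Thus $Y$ has limiting covariance $\int_0^R\Lambda$, and $T_l$ concentrates at $\pi_l\int_0^{\rho^*}\vartheta_l^2$.

*Step 3: the limit of the increment.* Set

$$\lambda=\partial_\varrho\Psi(\mathbf m^*)-\frac{\bar e}2,\qquad b=2\Gamma m_y^*,\qquad u_l=m_l^*\quad(0\le l\le L).$$

Let $\widetilde\Phi$ denote recursion (2) with terminal function $\log\int_0^\gamma e^{x\alpha+\lambda\alpha^2}d\alpha/\gamma$. By Lemma 3(i), the increment converges to

$$\lim\mathbb E\widetilde\Phi(0,h)+\Psi(\mathbf m^*)-\nabla\Psi(\mathbf m^*)\cdot\mathbf m^*+\frac12\int_0^{\rho^*}\Big[\sum_l\pi_le_l(\vartheta_l^2-\vartheta_l)-st\zeta\Big]dt,\tag{12}$$

where the limit is taken along step approximations of $\zeta$.

We have $\vartheta_l'=e_l\zeta\vartheta_l^2$ and $\vartheta_l(\rho^*)=1$. Integration by parts gives $\int t\zeta e_l^2\vartheta_l^2=e_l\int(1-\vartheta_l)$. The integral in (12) is therefore exactly the integral in (3), taken over $[0,\rho^*]$.

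By direct computation in the variables $m$, and by concavity in $\varrho$,

$$\Psi(\mathbf m^*)-\nabla\Psi(\mathbf m^*)\cdot\mathbf m^*\ge\frac\theta2u_0^2+\frac a2\sum_lu_l^2-\Big(\lambda+\frac d2\Big)\rho .$$

*Step 4: zero temperature.* Restore $\beta$. Then $\zeta\le\beta$, and the terminal function is

$$\widetilde\phi(x)=\frac1\beta\log\int_0^\gamma e^{\beta(x\alpha+\lambda\alpha^2)}\frac{d\alpha}\gamma .$$

We must replace $\rho^*$ by $\rho$, and $\widetilde\phi$ by $\phi_\lambda$.

The objective $D^G$ is $O(1)$ on the cube. Since $\rho\le\rho_{\max}$, the penalties are $O(1)$ on some subcube of side of order $\Gamma^{-1/2}$. Comparing Gibbs weights gives $\Gamma(\rho^*-\rho)^2=O(1+\beta^{-1}\log\Gamma)$, so $|\rho^*-\rho|=O(\beta^{-2})$.

Restrict $\zeta$ and the $\vartheta_l$ to $[0,\rho]$, or extend them by constants. Final steps of (2) with total variance $v$ raise $\widetilde\phi$ by an amount between $0$ and $\beta\gamma^2v/2$. The integral in (3) has integrand $O(\beta)$. So this change of interval costs $O(1/\beta)$.

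Integrating over an interval of length $\gamma\beta^{-5}$ that contains the maximizer gives

$$\widetilde\phi(x)\ge\phi_\lambda(x)-\gamma\beta^{-5}(|x|+2\gamma|\lambda|)-5\beta^{-1}\log\beta .$$

We have $|\lambda|+\mathbb E|h|=O(\beta^4)$, and the drift in (5) is $O(\beta)$. By (5), replacing $\widetilde\phi$ by $\phi_\lambda$ costs $O(\beta^{-1}\log\beta)$. Altogether,

$$\liminf_n\frac1{\beta n}\mathbb E\log\mathcal Z_n\ge\mathcal E(\rho)-O(\beta^{-1}\log\beta).$$

Remove the perturbation and return to the original numbers of patterns. By concentration, w.h.p. some point of the cube has penalized objective at least $\mathcal E(\rho)-O(\beta^{-1}\log\beta)$. At this point $|m_y|+|\varrho-\rho|=O(\beta^{-2})$.

Scale down the coefficients of the heavier class to make $m_y=0$. This moves the point by at most $\sqrt{\gamma|m_y|}=O(1/\beta)$ in the normalized norm. Taking $\beta$ large completes the proof. ∎

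### 5. Conclusion

At $\rho=0$ we have $\mathcal E(0)=0$, in agreement with the bound $|D^G|=O(\sqrt\varrho)$. Proposition 1 at a point and Proposition 2 at nearby points show that $\mathcal E$ is upper semicontinuous, so its maximum is attained.

Cover $[0,\rho_{\max}]$ by finitely many of the shells given by Proposition 1 with $\varepsilon=0$, together with a small neighborhood of $0$. This gives $\max_{\mathcal A}D^G\le\mathcal E_*+o(1)$ w.h.p. Proposition 2 gives the reverse inequality, and Theorem 1 transfers the limit to $D_n$. ∎

We also record that $\mathcal E_*>0$. Indeed, for small feasible coefficients that are constant on each class, the linear term of $D^G$ dominates the quadratic term.

## Appendix C. Proof of Theorem 3

Put $b_n=\sum_jw_j\psi(\mathbf x_j)$. Since $\sum_jw_j=0$,

$$g(\mathbf x)-b_n=\theta ym_0+\frac an\mathbf x^{\sf T}\mathbf X\mathbf w+\sum_jw_jN(\mathbf x,\mathbf x_j).$$

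Lemma 1 is uniform in $\mathbf w$ and $\boldsymbol\ell$, so it applies to trained coefficients. W.h.p., the conditional law of $g(\mathbf x)-b_n$ is within $o(1)$ of $\mathcal N(y\mathrm M(\boldsymbol\alpha),\mathrm V(\boldsymbol\alpha))$, where

$$\mathrm M(\boldsymbol\alpha)=\theta m_0+\frac an\boldsymbol\mu^{\sf T}\mathbf X\mathbf w,\qquad\mathrm V(\boldsymbol\alpha)=\frac{a^2}{n^2}\mathbf w^{\sf T}\mathbf X^{\sf T}\mathbf C\mathbf X\mathbf w+s\varrho .\tag{13}$$

In the variables of Appendix B, and up to a uniform $o(1)$,

$$\mathrm M(\boldsymbol\alpha)=\theta m_0+a\sum_l\eta_lm_l,\qquad\mathrm V(\boldsymbol\alpha)=a^2\sum_l\sigma_lm_l^2+\sum_le_l^2T_l+s\varrho .$$

The maximizer $\rho_*$ is unique and $\mathcal E$ is upper semicontinuous. By Proposition 1, the optimum of $D^G$ outside any fixed shell around $\rho_*$ is therefore bounded away from $\mathcal E_*$, w.h.p. By Theorem 1, the same holds for $D_n$. Hence $\varrho\to\rho_*$ in probability for every near-maximizer.

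Let $\mathcal P_{\rho_*}(\mathfrak p)\le\mathcal E_*+\delta$, and let $\mathrm U$ stand for $\mathrm M$ or $\mathrm V$. The $m_l$ are bounded w.h.p. So, for small $|\varepsilon|$, the squares in Proposition 1 absorb the terms of $\varepsilon(\mathrm U(\boldsymbol\alpha)-\mathrm U(\mathfrak p))$ that involve $m_l-u_l$, at a cost $O(\varepsilon^2)$. On a sufficiently thin shell around $\rho_*$, we obtain w.h.p.

$$D^G(\boldsymbol\alpha)+\varepsilon\big(\mathrm U(\boldsymbol\alpha)-\mathrm U(\mathfrak p)\big)\le\mathcal E_*+3\delta+O(\varepsilon^2),$$

with a constant independent of $\mathfrak p$.

By (13), the left side is an objective of the form covered by Theorem 1. The inequality therefore holds with $D_n$ in place of $D^G$ and $4\delta$ in place of $3\delta$. Evaluating it at a near-maximizer with $\varepsilon=\pm\sqrt\delta$ gives

$$|\mathrm U(\boldsymbol\alpha)-\mathrm U(\mathfrak p)|=O(\sqrt\delta)\quad\text{w.h.p.}$$

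This holds for every $\delta$-optimal $\mathfrak p$ and every near-maximizer. Hence $\mathrm U(\mathfrak p)$ converges along minimizing sequences to a common limit, and $\mathrm U(\boldsymbol\alpha)$ converges to that limit in probability.

Finally, $\mathcal E_*>0=\mathcal E(0)$ gives $\rho_*>0$, so $\mathrm V_*\ge s\rho_*>0$. This proves Theorem 3. Corollary 1 follows because the limiting Gaussian laws have no atoms. ∎
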